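# Subspace Tracking and Matrix Completion for Arbitrary Data from $r+1$ Entries per Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace tracking from missing data when the tracker may use its current estimate to choose which $m$ entries of the next $n$-dimensional frame to read. Narayanamurthy, Daneshpajooh and Vaswani asked whether such feedback can be exploited. We show that it removes the need for a data model. For every bounded stream and every $m\ge r+1$, a one-pass polynomial-time algorithm has expected total squared error at most $1+\epsilon$ times that of the best $r$-dimensional subspace, plus a term that does not grow with the length of the stream. With $m\le r$ this is impossible. For $m\ge2r$ the extra term is $O(nr\log n/(m\epsilon))$, and filling in the frames loses only a factor $1+O(r/m)$. The guarantee extends to subspaces that move arbitrarily. For fixed $\epsilon$ and $m\ge 2r$, the costs of acquiring and of following a subspace are both optimal up to logarithms. We assume no incoherence, randomness, condition number bound or slow change. We also determine the minimax regret, up to logarithms, for $2\le m=O(r)$, and answer a question of Gonen, Rosenbaum, Eldar and Shalev-Shwartz.

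## I. Introduction

In subspace tracking from missing data (ST-miss), a sequence of vectors, or frames, lies near a low-dimensional subspace that may change with time. Only some entries of each frame are seen. The task is to follow the subspace and fill in the other entries as the frames arrive.

Narayanamurthy, Daneshpajooh and Vaswani [1] gave a *complete* guarantee for ST-miss, meaning one whose hypotheses concern only the inputs. It needs incoherent subspaces that stay fixed for long periods, independent and well-conditioned coefficients, and all but an $O(1/r)$ fraction of every frame. Their paper ends with several questions. One is whether fewer entries can suffice. Another is whether the running estimates can be used for control, that is, to select the entries observed next. Such selection is possible when polling a sensor network, probing links in a computer network, or asking a new user for a few ratings.

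We answer the control question, and with it the first question for this setting. With feedback, $r+1$ entries per frame suffice, and none of the modeling assumptions above is needed.

**Brief review of related work.** Most work on ST-miss assumes a fixed incoherent subspace and random observations; see the survey [2]. The result of [1] was extended to slowly drifting subspaces in [3]. Adaptive sampling has been used for matrix completion (MC) with an incoherent column space [4], and for estimating a fixed subspace [5]. The closest work is that of Gonen et al. [6]. They learn a subspace from chosen entries of i.i.d. frames, using the online PCA method of Warmuth and Kuzmin [7]. Their bound for this method requires at least order $n^3m$ frames, and it does not improve when the data are close to low rank. Sec. III gives details.

**Contributions.**

1. We give an algorithm, Anchor-and-Probe Subspace Tracking (APST), that competes with every sequence of $r$-dimensional subspaces, on every stream and every time interval (Theorem 2.2). For $m\ge2r$ and fixed $\epsilon$, it pays about $nr/m$ to acquire a subspace and $n/m$ for each direction that changes. It is also a one-pass MC method for arbitrary matrices (Corollary 2.3).
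2. We prove that the threshold $m=r+1$ is exact, that both costs are optimal up to logarithms, and that the completion guarantee is impossible without feedback (Theorem 2.6).
3. Under the data model of [1], with incoherence removed, the same algorithm converges geometrically after each change (Corollary 2.4).
4. For $2\le m=O(r)$ and $r\le n/4$, the minimax regret over $d$ frames is $\min\{d,(r/m)\sqrt{nd}\}$ up to logarithms. Our upper bound (Corollary 2.5) gives a sample complexity nearly linear in $n$ at every accuracy, as asked in [6].

**Organization.** Sec. II presents the algorithm and the results. Sec. III compares them with earlier work. Sec. IV gives the modification needed when $m=r+1$, and Sec. V concludes. The proofs are in the appendices.

### A. Notation

A prime denotes transpose. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\|y\|_M^2=y'My$. A subspace is identified with its orthogonal projector. The letters $C,c$ denote positive absolute constants that may change between uses. Throughout, $1\le r<n$ and $m\le n$.

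### B. Problem Statement

The frames are vectors $x_1,x_2,\ldots\in\mathbb R^n$ with $\|x_t\|\le1$. At time $t$, using only its past observations and its own randomness, the tracker announces a rank-$r$ projector $\Pi_t$ and a set $\Omega_t$ of at most $m$ indices. It then sees the entries of $x_t$ in $\Omega_t$ and outputs a completed frame $\hat x_t$. Its *tracking error* is
$$e_t=\|(I-\Pi_t)x_t\|^2,$$
and its *completion error* is $\|x_t-\hat x_t\|^2$.

We compare the tracker with a path of rank-$r$ projectors $U_1,U_2,\ldots$ that it does not know. On a time interval $\mathcal J=[t_0,t_1]$, the *loss* and *variation* of the path are
$$L_{\mathcal J}=\sum_{t\in\mathcal J}\|(I-U_t)x_t\|^2,\qquad V_{\mathcal J}=r+\frac12\sum_{t=t_0}^{t_1-1}\|U_{t+1}-U_t\|_* .$$
Each step contributes to $V_{\mathcal J}$ the sum of the sines of the principal angles between consecutive subspaces. Replacing one direction costs at most $1$, and replacing the whole subspace costs at most $r$.

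The pair $(x_t,U_t)$ may depend on everything before time $t$, but not on the tracker's random choices at time $t$. In particular, for a stream fixed in advance, the path may be chosen in hindsight. The *regret* on a fixed stream of $d$ frames is
$$\mathbb E\sum_{t\le d}e_t-\min_U\sum_{t\le d}\|(I-U)x_t\|^2,$$
where the minimum is over rank-$r$ projectors.

### C. Identifiability

We do not assume that a true subspace exists. Errors are measured by fit to the data, so a direction that the stream never uses costs nothing. When a true subspace exists and the stream excites all its directions, our bounds imply that it is recovered.

The bound $\|x_t\|\le1$ only fixes the scale. If the known bound is $b$, all additive terms below are multiplied by $b^2$.

## II. The APST Algorithm and Guarantees

### A. APST algorithm

In this subsection $m\ge r+2$. The algorithm reads two kinds of entries. *Anchors* are used to fit the frame within the current subspace. *Probes* sample the residual of that fit. The noise in the update then shrinks as the subspace improves.

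The anchors come from the following known result.

**Lemma 2.1** (Dolbeault and Chkifa [8, Theorem 1.1]). *Given a rank-$r$ projector $\Pi$ and $k\ge r$, one can draw at most $k$ indices and weights, in expected polynomial time, with the following property. For every $x$, the weighted least squares fit $z^\circ\in\operatorname{range}\Pi$ to these entries of $x$ satisfies*
$$\mathbb E\|x-z^\circ\|^2\le\kappa_k\|(I-\Pi)x\|^2,\qquad \kappa_k:=1+\frac{Crk}{(k-r+1)^2}.$$

Indeed, put $\varrho=(k+1)/r$. The cited theorem gives the factor $1+\varrho^{-1}(1-\varrho^{-1/4})^{-7}$ and, for $r\ge2$, the factor $1+(1-\sqrt{(r-1)/k})^{-2}$. Use the first if $\varrho\ge2$ and the second otherwise.

**Algorithm parameters:** The user chooses $\epsilon\in(0,1]$ and a floor $\gamma\in[0,\frac12]$. Set
$$s=\max\{1,\lfloor(m-r)/4\rfloor\},\quad k=m-2s,\quad N=\frac{5n}s,\quad R=2+\frac{4r}s,\quad \theta=\frac{\epsilon}{108R\kappa_k},\quad\eta=\frac\theta N.$$

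**Initialization:** The state is a symmetric matrix in
$$\mathcal F_\gamma=\Big\{W:\ \tfrac\gamma nI\preceq W\preceq(1-\tfrac\gamma n)I,\ \operatorname{tr}W=r\Big\}.$$
It starts at $W_1=(r/n)I$. We describe one time step, dropping the index $t$ and writing $Q=I-W$.

**Subspace estimate:** Lay the eigenvalues of $W$ end to end on $[0,r)$. Select the $r$ eigenvectors whose intervals contain one of $\omega,\omega+1,\ldots,\omega+r-1$, where $\omega$ is uniform on $[0,1)$. Let $\Pi$ project onto their span. Then $\mathbb E\Pi=W$, so the conditional expectation of the tracking error is $x'Qx$.

**Anchors:** Apply Lemma 2.1 to $\Pi$, and let $z$ be the point of the unit ball nearest to $z^\circ$. Output $\hat x=z$. The residual $u=x-z$ satisfies
$$\|u\|\le2,\qquad \mathbb E\|u\|^2\le\kappa_k\,x'Qx. \tag{1}$$

**Probes:** Put
$$q_i=\min\Big\{1,\ \frac s4\Big(\frac1n+\frac{W_{ii}}r\Big)\Big\}.$$
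Starting from singletons, merge groups of indices for as long as some two groups have total $q$-mass at most $1$. Since $\sum_iq_i\le s/2$, at most $s$ groups remain. A *probe set* contains at most one index from each group, independently across groups, with index $i$ chosen with probability $q_i$.

Draw two independent probe sets $S_1,S_2$, independently of $\Pi$ and the anchors. For a vector $y$, define
$$y^{(j)}_i=\frac{y_i}{q_i}\mathbf 1\{i\in S_j\},\qquad j=1,2.$$
The set $\Omega$ consists of the anchors, $S_1$ and $S_2$. It is fixed before any entry of $x$ is seen.

**Covariance estimate:** We have $xx'=(zz'+zu'+uz')+uu'$. The bracket is estimated without bias by
$$A=zz'+z\,u^{(1)\prime}+u^{(1)}z'. \tag{2}$$
The natural unbiased estimate of $uu'$ can have norm of order $(n/s)^2$, which is too large for our step size. We truncate it and add a diagonal term to compensate. Call $i$ *heavy* if $16\theta^2u_i^2>q_i$. Let $v$ be $u$ with its heavy entries set to zero, and put
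$$b_i=\min\Big\{\frac{8\theta u_i^2}{q_i},\ \frac1{2\theta}\Big\}.$$
Define
$$B_0=\frac{v^{(1)}v^{(2)\prime}+v^{(2)}v^{(1)\prime}}2\,\mathbf 1\Big\{\eta\|v^{(1)}\|\|v^{(2)}\|\le\frac12\Big\},\qquad B=B_0+\operatorname{diag}(b^{(1)}). \tag{3}$$
Both $A$ and $B$ can be computed from the observed entries.

**Subspace update:** Form $\Theta=\log W-\log Q+\eta(A+B)$. The next state $W^+$ has the same eigenvectors as $\Theta$. Its eigenvalues are
$$\frac1{1+e^{\xi-\lambda_i(\Theta)}}\quad\text{clipped to }\Big[\frac\gamma n,\,1-\frac\gamma n\Big], \tag{4}$$
where the scalar $\xi$ is chosen so that they sum to $r$.

> **Algorithm 1 (APST).** Set $W=(r/n)I$. For $t=1,2,\ldots$:
> 1. Draw and announce $\Pi_t$ with mean $W$.
> 2. Draw the anchors and the two probe sets, and read those entries of $x_t$.
> 3. Compute $z$ and output $\hat x_t=z$.
> 4. Form $A$ and $B$ by (2) and (3), and update $W$ by (4).

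**Complexity:** APST makes one pass and stores $O(n^2)$ numbers. Each frame needs one eigendecomposition and one call to Lemma 2.1. We work in exact arithmetic.

### B. Main result: arbitrary streams

**Theorem 2.2.** *Let $m\ge r+1$ and $0<\epsilon\le1$. Run APST, modified as in Sec. IV if $m=r+1$. Let $K$ and $\kappa$ be as follows.*

| Budget | $K$ | $\kappa$ |
|---|---|---|
| $m\ge r+2$ | $\dfrac{C}{\epsilon}\,\dfrac nm\Big(\dfrac m{m-r}\Big)^4$ | $1+\dfrac{Crm}{(m-r)^2}$ |
| $m=r+1$ | $Cnr^3/\epsilon^3$ | $Cr^3/\epsilon$ |

*Then the following hold for every stream.*

1. *(Fixed subspace.) If $\gamma=0$, then for every $d$ and every rank-$r$ projector $U$,*
$$\mathbb E\sum_{t\le d}e_t\le(1+\epsilon)\,\mathbb E\sum_{t\le d}\|(I-U)x_t\|^2+Kr\log\frac{en}r .$$
2. *(Moving subspace.) If $\gamma>0$, then for every path and every interval $\mathcal J$,*
$$\mathbb E\sum_{t\in\mathcal J}e_t\le(1+\epsilon)\,\mathbb EL_{\mathcal J}+K\log\frac n\gamma\;\mathbb EV_{\mathcal J}+2\gamma|\mathcal J| .$$
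3. *(Completion.) For every $t$, $\ \mathbb E\|x_t-\hat x_t\|^2\le\kappa\,\mathbb Ee_t$.*

For $m\ge2r$ we have $K=O(n/(m\epsilon))$ and $\kappa=1+O(r/m)$. Take $\epsilon=1$ and an infinite stream of rank $r$. The expected error summed over *all* frames is then $O((nr/m)\log n)$. This holds even if the frames are sparse, badly conditioned, or chosen in response to the tracker.

In part 2, taking $\gamma=1/d$ makes the last term at most $2$ over $d\ge2$ frames. The algorithm is not told the variation or the change times, and it needs no change detector. The subspace may move at every step.

Parts 1 and 3 immediately give a result for MC.

**Corollary 2.3** (MC). *Let $X$ be any $n\times d$ matrix whose columns have norm at most $1$, and let $X_r$ be its best rank-$r$ approximation. Reading $m\ge2r$ entries per column in one pass, APST returns $\hat X$ with*
$$\mathbb E\|X-\hat X\|_F^2\le(1+\epsilon)\Big(1+\frac{Cr}m\Big)\|X-X_r\|_F^2+\frac{Cnr}{m\epsilon}\log\frac{en}r .$$

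### C. Subspace recovery and small budgets

**Corollary 2.4** (Geometric convergence). *Run APST with $m\ge r+1$, $\epsilon=1$ and $\gamma>0$, and put $\Lambda=\log(n/\gamma)$. Suppose that on an interval $[t_0,t_1]$ we have $x_t=Pa_t+\nu_t$, where $P$ is a fixed $n\times r$ matrix with orthonormal columns. Suppose that $\mathbb E[a_ta_t'\mid\text{past}]\succeq\lambda I$ for some $0<\lambda\le1/r$, and that $\mathbb E\|\nu_t\|^2\le\sigma^2$. Then, whatever happened before $t_0$, every $t\in[t_0,t_1]$ satisfies*
$$\mathbb E\|(I-\Pi_t)P\|_F^2\le4r\Lambda\exp\Big(-\frac{\lambda(t-t_0)}{2K\Lambda}\Big)+\frac{24\Lambda(\sigma^2+\gamma)}\lambda .$$

Consider the noise-free model of [1], with coefficient bound $\mu$ and condition number $f$ treated as constants. After rescaling we may take $\lambda=1/(\mu rf)$. Let $m\ge2r$ and $\gamma=(c\zeta^2\lambda/n)^2$. Then the root mean square subspace error falls below $\zeta$ within
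$$O\Big(\frac{nr}m\log^2\frac n\zeta\Big)$$
frames of each change. For $m\asymp n$ and $\zeta=1/n$, this has the same order as the delay in [1]. The bound remains valid down to $m=2r$, and for coherent $P$.

Without anchors, the algorithm also works below the threshold.

**Corollary 2.5** (Any budget). *For $m\ge2$ and a given $d$, run APST with $z=0$, $s=\lfloor m/2\rfloor$, $\gamma=0$ and a suitable $\theta$. On every stream its regret is at most*
$$C\sqrt{d\,\frac{nr}m\Big(1+\frac rm\Big)\log\frac{en}r}\,.$$

### D. Lower bounds

**Theorem 2.6.** *Consider any tracker, with unlimited time and memory. In each case below there is a stream, fixed in advance, with the stated property.*

1. *Let $r\le n/2$ and let $V\ge r$ be an integer. All entries of the stream are $\pm n^{-1/2}$, some path has zero loss and variation at most $V$, and $\mathbb E\sum_te_t\ge nV/(16m)$.*
2. *Let $m\le r$ and $d\ge1$. The stream has rank at most $r$, and $\mathbb E\sum_{t\le d}e_t\ge c_r\log d$, where $c_r>0$ depends only on $r$.*
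3. *Let $r\le n/4$ and $d\ge1$. The regret is at least $c\min\{d,(r/m)\sqrt{nd}\}/\log^{3/2}(nd)$.*
4. *Let the sets $\Omega_t$ be chosen independently of the data, and let $d\ge1$. The stream has rank one, and $\mathbb E\sum_{t\le d}\|x_t-\hat x_t\|^2\ge(1-m/n)d$.*

Part 1 shows that, for $m\ge2r$ and fixed $\epsilon$, the additive terms of Theorem 2.2 are optimal up to logarithms. Part 2 shows that a bound independent of $d$ requires $m\ge r+1$. Part 3 matches Corollary 2.5, up to logarithms, when $m=O(r)$. Part 4 shows that feedback is needed.

## III. Detailed Discussion of Prior Art

**ST-miss.** The algorithm of [1] needs $(1-O(1/r))n$ entries per frame. Its sample-efficient variant needs far fewer once a subspace has been learned, but again needs nearly full frames after each change. APST keeps to its budget at every step and assumes only bounded frames. On the other hand, [1] and [3] handle erasures that the tracker cannot choose, use memory nearly linear in $n$, and give high-probability bounds. Our results do not replace theirs in that setting.

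**Subspace learning from chosen entries.** Gonen et al. [6] consider i.i.d. frames in the unit ball, and seek a subspace with expected excess loss $\zeta$. Returning $\Pi_t$ at a uniformly random time converts Corollary 2.5 to this setting. Table I compares the bounds.

*Table I. Number of i.i.d. frames for excess loss $\zeta$.*

| Method | Frames |
|---|---|
| Full observation (see [6]) | $\Theta(r/\zeta^2)$ |
| Random entries [6] | $\Theta\big((n/m)^2\,r/\zeta^2\big)$ |
| Chosen entries [6] | $O\big((nr^2/(m\zeta^2)+n^3m)\log n\big)$ |
| Chosen entries (this work) | $O\big((nr/(m\zeta^2))(1+r/m)\log n\big)$ |

They asked whether the price of partial observation can be made linear in $n/m$ at every accuracy. Up to a logarithm, the last row gives this price for all $m\ge r$, and for every $m\ge2$ when $r$ is fixed. It removes their $n^3m$ term and improves their leading term by a factor of order $\min(r,m)$.

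Theorem 2.2 goes further. Bounds like those in Table I allow a total excess error of order $\sqrt d$ even on data of rank exactly $r$. They also do not fill in the frames or follow a moving subspace.

**Adaptive MC.** Krishnamurthy and Singh [4] recover a low-rank matrix exactly when its column space is incoherent, reading some columns in full. For general matrices they obtain an error that includes a fraction of $\|X\|_F$, assuming that the columns are not spiky. Corollary 2.3 is not an exact recovery result. However, it needs neither assumption, and its additive term is independent of $d$. Recent work of Haas et al. [9] refines an initial PCA estimate using subsampled data.

**Bandit PCA.** In bandit PCA [10], [11], the learner picks a unit vector and sees only its own gain. Blanchard, Ostrovskii and Saha [11] recently found the minimax regret up to logarithms. That feedback generally depends on all $n$ entries of a frame, so those bounds do not apply here.

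**Sources of the techniques.** Playing a random projector whose mean is updated by matrix exponentials is due to [7]. Sampling entries according to the diagonal of that mean is due to [6]. Keeping the state away from the boundary to follow a moving target is from [12]. Regularizing both a vector and its complement appears in [13]. Estimating only the deviation from a prediction [14] and adding an optimistic bias [15] are established bandit techniques. Lemma 2.1 builds on work including [16].

The new steps are to take the prediction from anchors in the same frame, and to control the truncation in (3) by a diagonal term whose cost is proportional to the residual (Lemma A.3). The one-probe estimate of the next section is also new, to our knowledge.

## IV. Tracking with $r+1$ Entries

With $r$ anchors and a single probe, we cannot sample two residual entries at once. We distinguish two cases. If $W$ is far from a rank-$r$ projector, one anchor can be spared. If $W$ is close to one, a crude upper estimate of $uu'$ is cheap enough.

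Both cases use *volume sampling* [17]. Let $P$ be an $n\times j$ matrix with orthonormal columns. Draw a set $S$ of $j$ rows with probability $\det(P_S)^2$, and interpolate: $z^\circ=PP_S^{-1}x_S$. For $j=0$, put $z^\circ=0$. Then
$$\mathbb Ez^\circ=PP'x,\qquad\mathbb E\|z^\circ-PP'x\|^2\le j\,\|(I-PP')x\|^2. \tag{5}$$
To see this, reduce by linearity to $P'x=0$. By Cramer's rule and the Cauchy–Binet formula, each coordinate of $P_S^{-1}x_S$ then has mean $0$ and second moment at most $\|x\|^2$.

Set
$$\delta=\frac\epsilon{216r^2},\qquad\rho=1+\frac{6r}\epsilon,\qquad\eta=\frac{c\,\epsilon^3}{nr^3},$$
with $c$ small. Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$. The announced projector $\Pi$, the rule $\hat x=z$ and the update (4) are unchanged.

**Case 1: $w_r\le1-\delta$.** Volume sample $r-1$ anchors for the top $r-1$ eigenvectors of $W$. Let $z$ be the point of the unit ball nearest to $z^\circ$. Use two probe sets with $s=1$, and form $A,B$ by (2) and (3) with $\theta=5n\eta$.

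**Case 2: $w_r>1-\delta$.** Let $\Pi^\circ$ project onto the top $r$ eigenvectors, and put $\Gamma=I-\Pi^\circ$. Volume sample $r$ anchors for $\Pi^\circ$. Let $z$ be the point of the ball of radius $\rho$ nearest to $z^\circ$, and put $u=x-z$. Draw at most one probe, choosing $i$ with probability
$$q_i=\frac1{2n}+\frac{(\Gamma W\Gamma)_{ii}}{2r\delta}.$$
Form $A$ by (2), and put
$$b_i=2\min\{u_i^2/q_i,\ 4\rho^2\},\qquad B=\Gamma\operatorname{diag}(b^{(1)})\,\Gamma .$$

Each case reads at most $r+1$ entries. The analysis is in Appendix B.

## V. Conclusions and Open Questions

A tracker that chooses its entries can compete with the best subspace on any bounded stream, at an additive cost independent of the stream's length, exactly when $m\ge r+1$. With $m\ge2r$, its costs for acquiring and following a subspace are optimal up to logarithms.

Three questions remain. The main practical one is whether the $O(n^2)$ memory can be reduced to about $nr$. Second, we do not claim that our powers of $r$ and $\epsilon$ are optimal when $m-r$ is much smaller than $r$. Third, when $m$ is much larger than $r$, Corollary 2.5 and Theorem 2.6(3) differ by about $\sqrt{m/r}$.

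## Appendix A. Proof of Theorem 2.2 for $m\ge r+2$, and of the Corollaries

For $0\preceq U\preceq I$ and $0\prec W\prec I$, define the potential
$$\Phi(U,W)=-\langle U,\log W\rangle-\langle I-U,\log(I-W)\rangle\ \ge0 .$$
All states of the algorithm satisfy $0\prec W\prec I$, also when $\gamma=0$.

The first lemma lets us measure $A$ against $Q$ and $B$ against $W$.

**Lemma A.1.** *Let $A,B$ be symmetric with $\eta\|A\|\le1$ and $\eta\|B\|\le1$. For every $U\in\mathcal F_\gamma$,*
$$\langle U-W,A+B\rangle\le\frac{\Phi(U,W)-\Phi(U,W^+)}\eta+\eta\langle Q,A^2\rangle+\eta\langle W,B^2\rangle .$$

*Proof.* By von Neumann's trace inequality and the scalar optimality conditions, (4) maximizes $\langle\Theta,Y\rangle+\Phi(Y,Y)$ over $Y\in\mathcal F_\gamma$. Write $g(Y)=\log Y-\log(I-Y)$, which is the gradient of $-\Phi(Y,Y)$. First-order optimality gives
$$\eta\langle A+B,U-W^+\rangle\le\langle g(W^+)-g(W),U-W^+\rangle .$$
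Put $D(Y\|M)=\operatorname{tr}(Y\log Y-Y\log M-Y+M)$ and $Q^+=I-W^+$. Expanding shows that the right side equals
$$\Phi(U,W)-\Phi(U,W^+)-D(W^+\|W)-D(Q^+\|Q).$$

For symmetric $X$ and $M\succ0$, the function $\langle X,Y\rangle-D(Y\|M)$ of $Y\succ0$ is maximized at $Y=\exp(\log M+X)$. Its maximum is $\operatorname{tr}\exp(\log M+X)-\operatorname{tr}M$. By the Golden–Thompson inequality, if $\|X\|\le1$ then
$$\langle X,Y-M\rangle-D(Y\|M)\le\langle M,e^X-I-X\rangle\le\langle M,X^2\rangle .$$
Apply this to $(X,Y,M)=(\eta B,W^+,W)$ and to $(-\eta A,Q^+,Q)$. The two linear terms sum to $\eta\langle A+B,W^+-W\rangle$. Adding both inequalities to the first one proves the lemma. ∎

**Lemma A.2.** *Let $\gamma>0$ and $\Lambda=\log(n/\gamma)$. For $U,\tilde U,W\in\mathcal F_\gamma$,*
$$2\langle U,Q\rangle\le\Phi(U,W)\le4\Lambda\langle U,Q\rangle\le4\Lambda r,\qquad|\Phi(U,W)-\Phi(\tilde U,W)|\le\Lambda\|U-\tilde U\|_* .$$

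*Proof.* By convexity, $1-w\le-\log w\le2\Lambda(1-w)$ on $[\gamma/n,1]$. Apply this to $W$ and to $Q$. Since $\operatorname{tr}U=\operatorname{tr}W$, we have $\langle I-U,W\rangle=\langle U,Q\rangle$, and the first claim follows. The second holds because $\|\log W-\log Q\|\le\Lambda$. ∎

The next lemma is the main step.

**Lemma A.3.** *Let $1\le s\le n$, $N=5n/s$, $R=2+4r/s$ and $0<\theta=\eta N\le1/5$. Fix $W$, and fix $x,z$ in the unit ball, with $u=x-z$. For every $U\in\mathcal F_\gamma$, with expectation over the probes,*
$$x'(U-W)x\le\frac{\Phi(U,W)-\mathbb E\Phi(U,W^+)}\eta+\theta\big(x'Qx+53R\|u\|^2\big).$$

*Proof.* **Moments of the probes.** The definition of $q$ gives
$$1+1/q_i\le N,\qquad 1+W_{ii}/q_i\le R .$$
The indicator vector of a probe set has covariance $\operatorname{diag}(q)$ minus one positive semidefinite rank-one matrix per group. Hence, for every fixed $y$,
$$\mathbb Ey^{(j)}=y,\qquad\mathbb E\,y^{(j)}y^{(j)\prime}\preceq yy'+\operatorname{diag}(y_i^2/q_i). \tag{6}$$
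In particular, $\mathbb E\|y^{(j)}\|^2\le N\|y\|^2$ and $\mathbb E\|y^{(j)}\|_W^2\le R\|y\|^2$. Also,
$$\sum_iW_{ii}b_i\le8\theta R\|u\|^2. \tag{7}$$

**Norms.** Since $\|u^{(1)}\|\le2(N-1)$, we have $\|A\|\le4N$, so $\eta\|A\|\le1$. By construction $\eta\|B_0\|\le\frac12$. Also $\eta b_i/q_i\le\theta b_i\le\frac12$. Thus $\eta\|B\|\le1$, and Lemma A.1 applies.

**Bias.** We claim that every $0\preceq M\preceq I$ satisfies
$$|\langle M,uu'-\mathbb EB_0\rangle|\le16\theta\|u\|^2+\sum_iM_{ii}b_i . \tag{8}$$
Let $H$ be the set of heavy indices and let $h=u-v$. The norm of a positive semidefinite matrix is at most its trace, so $\|h\|_M^2\le4\sum_{i\in H}M_{ii}$. Since $b_i=1/(2\theta)$ on $H$,
$$|u'Mu-v'Mv|=|(u+v)'Mh|\le4\|u\|\Big(\sum_{i\in H}M_{ii}\Big)^{1/2}\le8\theta\|u\|^2+\sum_{i\in H}M_{ii}b_i .$$

Next, $\mathbb E\,v^{(1)\prime}Mv^{(2)}=v'Mv$ by independence. The indicator of the event discarded in (3) is at most $2\eta\|v^{(1)}\|\|v^{(2)}\|$. Independence, Cauchy–Schwarz and (6) therefore give
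$$\begin{aligned}
|v'Mv-\langle M,\mathbb EB_0\rangle|&\le2\eta\Big(\mathbb E\,\|v^{(1)}\|_M\|v^{(1)}\|\Big)^2\le2\eta\;\mathbb E\|v^{(1)}\|^2\;\mathbb E\|v^{(1)}\|_M^2\\
&\le8\theta\Big(\|u\|^2+\sum_{i\notin H}M_{ii}\frac{u_i^2}{q_i}\Big)=8\theta\|u\|^2+\sum_{i\notin H}M_{ii}b_i .
\end{aligned}$$
Adding the two bounds proves (8).

We have $\mathbb EA=xx'-uu'$ and $\mathbb EB=\mathbb EB_0+\operatorname{diag}(b)$. Apply (8) with $M=U$ and with $M=W$. The diagonal part of $B$ cancels the term $\sum_iU_{ii}b_i$, which depends on the unknown $U$. By (7) and $R\ge2$,
$$\langle U-W,\,xx'-\mathbb E(A+B)\rangle\le32\theta\|u\|^2+2\sum_iW_{ii}b_i\le32\theta R\|u\|^2. \tag{9}$$

**Second moments.** We have $\|Q^{1/2}A\|_F\le\|z\|_Q+2\|u^{(1)}\|$ and $\|z\|_Q^2\le2x'Qx+2\|u\|^2$. As $N\ge5$,
$$\eta\,\mathbb E\langle Q,A^2\rangle\le\eta\big(4x'Qx+(4+8N)\|u\|^2\big)\le\theta\big(x'Qx+9\|u\|^2\big). \tag{10}$$
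For the two parts of $B$, independence and (7) give
$$\mathbb E\|W^{1/2}B_0\|_F^2\le\mathbb E\|v^{(1)}\|_W^2\;\mathbb E\|v^{(2)}\|^2\le4RN\|u\|^2,$$
$$\mathbb E\|W^{1/2}\operatorname{diag}(b^{(1)})\|_F^2=\sum_i\frac{W_{ii}b_i^2}{q_i}\le\frac N{2\theta}\sum_iW_{ii}b_i\le4RN\|u\|^2 .$$
Hence $\eta\,\mathbb E\langle W,B^2\rangle\le16\theta R\|u\|^2$. Combine this with Lemma A.1, (9) and (10), and use $48R+9\le53R$. ∎

**Proof of Theorem 2.2 for $m\ge r+2$.** Condition on the past and on $(x_t,U_t)$. Average Lemma A.3 over $\Pi$ and the anchors. By (1), its last term has mean at most $54\theta R\kappa_k\,x'Qx=\frac\epsilon2x'Qx$. Since $U-W=Q-(I-U)$, we obtain, for every $U\in\mathcal F_\gamma$,
$$\Big(1-\frac\epsilon2\Big)x'Qx\le x'(I-U)x+\frac{\Phi(U,W)-\mathbb E\Phi(U,W^+)}\eta . \tag{11}$$

The parameters satisfy $s\ge(m-r)/8$ and $k-r+1\ge(m-r)/2$. Therefore
$$N\le\frac{40n}{m-r},\qquad R\le\frac{32m}{m-r},\qquad\kappa_k\le1+\frac{Crm}{(m-r)^2}.$$
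So we can choose the constants in the theorem to have $K\ge8/\eta$ and $\kappa\ge\kappa_k$. Part 3 follows from (1).

Parts 1 and 2 will use only (11) and $K\ge8/\eta$. Recall that $\mathbb Ee_t=\mathbb E\,x_t'Q_tx_t$, and note that $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$.

For part 1, sum (11) over $t$. The potential telescopes, and
$$\Phi(U,W_1)=r\log\frac nr+(n-r)\log\frac n{n-r}\le r\log\frac{en}r .$$

For part 2, apply (11) with $\bar U_t=(1-\gamma)U_t+\gamma(r/n)I\in\mathcal F_\gamma$. We have $x_t'(I-\bar U_t)x_t\le\|(I-U_t)x_t\|^2+\gamma$. By Lemma A.2, on every sample path,
$$\sum_{t\in\mathcal J}\big[\Phi(\bar U_t,W_t)-\Phi(\bar U_t,W_{t+1})\big]\le4\Lambda r+\Lambda\sum_{t=t_0}^{t_1-1}\|U_{t+1}-U_t\|_*\le4\Lambda V_{\mathcal J}.$$
Taking expectations proves part 2. ∎

**Proof of Corollary 2.4.** Appendix B establishes (11) for $m=r+1$ as well. Let $U=PP'$ and define $\bar U$ as above. Put $\phi_t=\mathbb E\Phi(\bar U,W_t)$ and
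$$\Delta_t=\mathbb E\langle U,Q_t\rangle=\mathbb E\|(I-\Pi_t)P\|_F^2 .$$
Lemma A.2 and $\gamma\le\frac12$ give $\Delta_t\le\phi_t\le4\Lambda(\Delta_t+\gamma r)$.

We have $x_t'Q_tx_t\ge\frac12\|Pa_t\|_{Q_t}^2-\|\nu_t\|^2$, and $Q_t$ is determined by the past. Thus $\mathbb E\,x_t'Q_tx_t\ge\lambda\Delta_t/2-\sigma^2$. Now (11) with $\epsilon=1$ yields
$$\frac\lambda4\Delta_t\le\frac32\sigma^2+\gamma+\frac{\phi_t-\phi_{t+1}}\eta .$$
Using $\lambda r\le1$, we get
$$\phi_{t+1}\le\Big(1-\frac{\eta\lambda}{16\Lambda}\Big)\phi_t+\frac32\eta(\sigma^2+\gamma).$$
Iterate from $\phi_{t_0}\le4\Lambda r$, and use $\eta\ge8/K$ in the exponent. ∎

**Proof of Corollary 2.5.** Put $D_0=r\log(en/r)$, and sum Lemma A.3 with $u=x$. The regret is at most $ND_0/\theta+54\theta Rd$. Take $\theta=\min\{1/5,\sqrt{ND_0/(54Rd)}\}$. If the second value attains the minimum, the regret is at most $C\sqrt{NRD_0d}$. Otherwise $d\le\sqrt{NRD_0d}$, and the regret is always at most $d$. ∎

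## Appendix B. Proof of Theorem 2.2 for $m=r+1$

It suffices to prove (11) and $\mathbb E\|u\|^2\le(r/\delta)\,x'Qx$ in both cases of Sec. IV. The argument after (11) then applies with $K=8/\eta$ and $\kappa=r/\delta$.

**Case 1.** The projector onto the last $n-r+1$ eigenvectors of $W$ is at most $Q/\delta$. By (5) and Pythagoras' theorem, $\mathbb E\|u\|^2\le(r/\delta)\,x'Qx$. Apply Lemma A.3 with $N=5n$ and $R=6$. Its last term has mean at most $Cn\eta(r/\delta)\,x'Qx$. This is at most $\frac\epsilon2x'Qx$ when $c$ is small, which gives (11).

**Case 2.** Here $\sum_{i>r}w_i=\sum_{i\le r}(1-w_i)\le r\delta$. Hence
$$\operatorname{tr}(\Gamma W\Gamma)\le r\delta,\qquad\|W-\Pi^\circ\|\le r\delta,\qquad\Gamma\preceq2Q .$$
In particular $\sum_iq_i\le1$, so the probe is well defined. Put $x_\perp=\Gamma x$. Since $z\in\operatorname{range}\Pi^\circ$, we have $\Gamma u=x_\perp$. Also $\|u\|\le2\rho$, and (5) gives
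$$\mathbb E\|u\|^2\le(r+1)\|x_\perp\|^2\le4r\,x'Qx. \tag{12}$$
As $q_i\ge1/(2n)$, both $\|A\|$ and $\|B\|$ are at most $16n\rho^2$. So Lemma A.1 applies when $c$ is small.

*The estimate $B$.* Write $u=v+h$, where $v$ keeps the entries with $u_i^2/q_i\le4\rho^2$. Cauchy–Schwarz and $\sum_iq_i\le1$ give $vv'\preceq\operatorname{diag}(v_i^2/q_i)$. Also $hh'\preceq4\rho^2\operatorname{diag}(\mathbf 1\{h_i\ne0\})$. Thus $uu'\preceq2vv'+2hh'\preceq\operatorname{diag}(b)$. Conditionally on the anchors, it follows that
$$\mathbb EB\succeq x_\perp x_\perp',\qquad\mathbb E\langle W,B\rangle=\sum_i(\Gamma W\Gamma)_{ii}b_i\le4r\delta\|u\|^2. \tag{13}$$

*Bias.* Put $p=\Pi^\circ x-z$, so that $u=p+x_\perp$. Since $U\preceq I$ and $u'\Pi^\circ u=\|p\|^2$,
$$u'(U-W)u\le2p'Ux_\perp+x_\perp'Ux_\perp+r\delta\|u\|^2 .$$
By (5), $\mathbb Ep=\mathbb E(z^\circ-z)$. Using $(y-a)_+\le y^2/(4a)$ for $a>0$, we get
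$$\|\mathbb Ep\|\le\mathbb E\big(\|z^\circ-\Pi^\circ x\|-(\rho-1)\big)_+\le\frac{r\|x_\perp\|^2}{4(\rho-1)}=\frac\epsilon{24}\|x_\perp\|^2 .$$
Therefore $2\,\mathbb Ep'Ux_\perp\le\frac\epsilon6x'Qx$. Given the anchors, $A$ has mean $xx'-uu'$. With (13), this gives
$$\mathbb E\langle U-W,\,xx'-A-B\rangle\le\frac\epsilon6x'Qx+5r\delta\,\mathbb E\|u\|^2 .$$

*Second moments.* Since $0\preceq\eta B\preceq I$,
$$\eta\,\mathbb E\langle W,B^2\rangle\le\mathbb E\langle W,B\rangle\le4r\delta\,\mathbb E\|u\|^2 .$$
Also $\|Q^{1/2}A\|_F\le\rho(\|z\|_Q+2\|u^{(1)}\|)$. Arguing as for (10) and using (12),
$$\eta\,\mathbb E\langle Q,A^2\rangle\le C\eta\rho^2nr\,x'Qx\le\frac\epsilon6x'Qx .$$

Finally, (12) gives $9r\delta\,\mathbb E\|u\|^2\le36r^2\delta\,x'Qx=\frac\epsilon6x'Qx$. So the bias and the second moments total at most $\frac\epsilon2x'Qx$, and Lemma A.1 gives (11). ∎

## Appendix C. Proof of Theorem 2.6

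In each part we draw a random stream independently of the tracker's randomness. Averaging then gives a fixed stream.

**Part 1.** Use $V$ blocks, each of $\lfloor n/(4m)\rfloor+1$ frames. Each block repeats one vector $x$, drawn uniformly from $\{\pm n^{-1/2}\}^n$ and independently of the other blocks.

The first $r$ vectors lie in one $r$-dimensional subspace. Each later vector can be included by replacing at most one direction. So some path has zero loss and variation at most $V$.

Before any frame of a block, the tracker has seen a set $S$ of at most $n/4$ entries of that block's vector. The other signs are still independent and uniform. The conditional mean of $xx'$ is therefore a rank-one matrix of trace $|S|/n$, plus a diagonal matrix bounded by $I/n$. Hence
$$\mathbb Ee_t\ge1-\frac14-\frac rn\ge\frac14 .$$
Summing over at least $nV/(4m)$ frames gives the claim.

**Part 2.** Draw $\tau\in[1,2]$ with density $2\cos^2(\pi(\tau-\frac32))$. Given $\tau$, let the frames be independent copies of
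$$x=\frac1{3r}\Big(a_1,\ldots,a_r,\ \tau\sum_ia_i,\ 0,\ldots,0\Big),$$
where the $a_i$ are independent with density $\psi(a)=\cos^2(\pi a/2)$ on $[-1,1]$. The frames lie in the unit ball and in an $r$-dimensional subspace $U_\tau$.

Every request omits one of the first $r+1$ coordinates, and we may reveal the other $r$. If coordinate $r+1$ is omitted, the observation does not depend on $\tau$. If $j\le r$ is omitted, the tracker learns $(a_i)_{i\ne j}$ and $\tau\sum_ia_i$. The score of this observation is
$$-\frac1\tau\Big(1+\frac{\dot\psi(a_j)}{\psi(a_j)}\sum_ia_i\Big),$$
where $\dot\psi$ is the derivative of $\psi$. It has mean zero. Its second moment is at most $Cr^2$, because $\int\dot\psi^2/\psi=\pi^2$.

The rule that chooses $\Omega_t$ does not involve $\tau$. So the scores are martingale differences, and the Fisher information of the first $t-1$ frames is at most $Cr^2t$. The likelihood is absolutely continuous in $\tau$. The van Trees inequality [18] bounds the Bayes mean square error below by the reciprocal of the mean Fisher information plus that of the prior. Hence every estimator based on these frames has
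$$\mathbb E(\hat\tau-\tau)^2\ge c/(r^2t).$$

Given $\tau$, we have $\mathbb Exx'\succeq(c/r^2)U_\tau$. Thus $\mathbb Ee_t\ge(c/r^2)\,\mathbb E\|U_\tau-\Pi_t\|_F^2$. Within $\mathbb R^{r+1}$, the normal to $U_\tau$ is $(\tau,\ldots,\tau,-1)$, so $\|U_\tau-U_{\tilde\tau}\|_F\ge c|\tau-\tilde\tau|/\sqrt r$.

Let $\hat\tau\in[1,2]$ minimize $\|U_{\hat\tau}-\Pi_t\|_F$. Then $\|U_\tau-\Pi_t\|_F\ge\frac12\|U_\tau-U_{\hat\tau}\|_F$. Combining these bounds gives $\mathbb Ee_t\ge c_r/t$. Sum over $t\le d$.

**Part 3.** Let $Z$ be a uniform $n\times r$ sign matrix, conditioned on all inner products of distinct rows having square at most $6r\log n$. By Hoeffding's inequality, this event has probability at least $1-1/n\ge3/4$. Given $Z$, draw independent vectors $g_t\sim\mathcal N(0,\Sigma)$, where
$$\Sigma=(1-\beta)I+\frac\beta rZZ',\qquad\beta=\min\Big\{\frac12,\ \frac rm\sqrt{\frac n{120\,d\log n}}\Big\}.$$
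Feed the tracker $x_t=g_t/b$, where $b^2=C_1n\log(nd)$. Extend the tracker arbitrarily to inputs outside the unit ball. We compare with a reference experiment, with expectation $\mathbb E_0$, in which the $g_t$ are $\mathcal N(0,I)$ and independent of $Z$.

The matrix $\Sigma-I$ has zero diagonal and eigenvalues at least $-\frac12$. Since $y-\log(1+y)\le y^2$ for $y\ge-\frac12$, the Kullback–Leibler divergence on any set $S$ of at most $m$ entries is at most
$$\tfrac12\|(\Sigma-I)_{SS}\|_F^2\le\frac{3\beta^2m^2\log n}r .$$
By the chain rule, the divergence between the two joint laws of $Z$ and the transcript is at most $nr/40$.

For a fixed rank-$r$ projector $\Pi$, a uniform sign vector $y$ and a standard Gaussian vector $g$,
$$\mathbb Ee^{\|\Pi y\|^2/4}=\mathbb Ee^{g'\Pi y/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}=2^{r/2}.$$
In the reference experiment $\Pi_t$ is independent of $Z$, so $\mathbb E_0e^{\|\Pi_tZ\|_F^2/4}\le\frac43\,2^{r^2/2}$. The entropy inequality $\mathbb EF\le\mathrm{KL}+\log\mathbb E_0e^F$ and $n\ge4r$ now give
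$$\mathbb E\|\Pi_tZ\|_F^2\le\frac{nr}{10}+4\log\frac43+2r^2\log2\le\frac34nr .$$
Let $U$ be a rank-$r$ projector whose range contains that of $Z$. Then
$$\mathbb E\sum_{t\le d}x_t'(U-\Pi_t)x_t=\frac\beta{rb^2}\sum_{t\le d}\big(nr-\mathbb E\|\Pi_tZ\|_F^2\big)\ge\frac{\beta nd}{4b^2}. \tag{14}$$

It remains to discard the event $\mathcal E$ that some $\|x_t\|>1$. Since $\operatorname{tr}\Sigma=n$, Jensen's inequality gives $\mathbb Ee^{\|g_t\|^2/(4n)}\le\sqrt2$ and $\mathbb E\|g_t\|^4\le3n^2$. Thus $\Pr(\mathcal E)\le\sqrt2\,d\,(nd)^{-C_1/4}$. By Cauchy–Schwarz, $\mathcal E$ contributes at most $(nd/b^2)\sqrt{3\Pr(\mathcal E)}$ to (14).

As $\beta\ge1/(11nd)$, this contribution is at most $\beta nd/(8b^2)$ for a large absolute constant $C_1$. So some stream in the unit ball has regret at least $\beta nd/(8b^2)$, which proves the claim.

**Part 4.** Some index $i$ satisfies $\sum_{t\le d}\Pr(i\in\Omega_t)\le md/n$. Let each frame be the $i$th coordinate vector times an independent random sign. When $i\notin\Omega_t$, that sign is independent of $\hat x_t$, so the conditional expected completion error is at least $1$. ∎
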